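# Sharp Parameter-Averaged Error Bounds for Observables in Coordinate Descent Full Configuration Interaction with Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Coordinate Descent Full Configuration Interaction (CDFCI) with compression has energy error $\varepsilon$, another observable can have an error of order $\sqrt\varepsilon$. We show that this loss is exceptional. Let $H(s)$ be a bounded analytic family of Hamiltonians with a uniform spectral gap, and let the observable be $H'(s)$. For every selection of determinants with energy error at most $\varepsilon$, the error of the observable, averaged over $s$, is $O(\varepsilon^{2/3})$. If the sorted ground-state coefficients decay like $j^{-1/p}$ with $0<p<2$, or exponentially, uniformly in $s$, the bound improves to $O(\varepsilon^{(p+2)/(2p+2)}\log\frac1\varepsilon)$ or $O(\varepsilon\log^2\frac1\varepsilon)$, respectively. All three bounds are independent of the dimension. CDFCI attains them, logarithms included, on explicit test matrices. We also give bounds in terms of the compression threshold. For a single gapped Hamiltonian and a given list of observables, merging the determinants of $O(\log^2\frac1\varepsilon)$ randomly perturbed runs gives, with high probability, an error $O(\varepsilon\log\frac1\varepsilon)$ relative to a joint norm of the list.

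## 1. Introduction

In a basis of Slater determinants, Full Configuration Interaction (FCI) asks for the lowest eigenpair
$$Hc=\lambda c,\qquad \|c\|=1,$$
of a real symmetric matrix that is far too large to store. Selected configuration interaction methods [8, 9] solve this problem on an adaptively chosen set of determinants. CDFCI [18] builds the set by greedy coordinate descent and limits its growth through a compression threshold $\tau$.

Li and Wu [11] showed that the compressed iteration converges locally to the ground state of a principal submatrix. For exponentially decaying ground states, they obtained an energy error $O(\tau^2)$, with a constant involving the size of the selected set. Dimension-independent eigenpair bounds have also been proved for the sparsified power method [7].

The computed vector is used for more than the energy. Forces, dipole moments and reduced density matrices are expectation values $c^\top Oc$, and the compression rule never looks at $O$. For these quantities, the classical estimate of Eckart [5] gives only the square root of the energy error. The question is whether compression really costs them half of the correct digits.

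Existing remedies change the selection. Goal-oriented adaptive methods recover the squared rate by resolving a dual problem as well [3, 6, 13], and selection rules aimed at a given property are used in quantum chemistry [1]. The closest work on an unchanged selection is by Okun and Zimmerman [14]. They fit power laws to the density error of heat-bath selection and, under perturbative assumptions, derive an approximate formula that is quadratic in the omitted amplitudes. We know of no rigorous bound that improves on the square root for a selection driven by the energy alone.

This paper proves such bounds for the observable $H'(s)$ of a bounded, uniformly gapped analytic family $H(s)$. Here $s$ may be a nuclear coordinate, a field strength or an electron integral. An omitted determinant is harmful only if its coefficient is small while the derivative of that coefficient is large. The coefficient is then passing quickly through a small range, so it stays there only for a short interval of $s$. The main task is to sum these intervals over all determinants without any dependence on the dimension.

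Our contributions are the following.

1. We determine the optimal bound on the $s$-averaged error of $H'(s)$ in terms of the energy error $\varepsilon$. It is $\varepsilon^{2/3}$ with no decay assumption and $\varepsilon\log^2(1/\varepsilon)$ under exponential decay, with an explicit intermediate rate under algebraic decay. The upper bounds hold for every selection rule, and CDFCI attains them.

2. We bound the averaged error of CDFCI in terms of $\tau$, when the starting energy is negative and in the lower half of the gap. The bound is $O(\tau^2\log^{5/2}(1/\tau))$ under exponential decay, and $O(\tau^{2-p}\log(1/\tau))$ under decay $j^{-1/p}$ with $1/2<p<2$.

3. For a single gapped Hamiltonian, we give a randomized selection that reaches the order of the energy error, up to a logarithm, for many observables at once. The number of runs does not depend on the number of observables.

Section 2 recalls the algorithm. Section 3 states the results, and Section 4 proves the upper bounds. Section 5 analyzes the test matrices that give the lower bounds, and Section 6 concludes.

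## 2. Preliminaries on Observables and Compression

### 2.1 Restricted Eigenpairs

We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_J$ for the restriction of $x$ to an index set $J$, and $\operatorname{mes}$ for Lebesgue measure. We say that $H\in\mathbb R^{n\times n}$ has *gap* $g>0$ if $\lambda$ is simple and all other eigenvalues are at least $\lambda+g$.

**Definition 2.1.** A *restricted eigenpair* $(V,u)$ consists of an index set $V$ and a unit vector $u$ supported in $V$ such that the residual
$$r=(H-\lambda_V)u,\qquad \lambda_V=u^\top Hu,$$
vanishes on $V$. Its *energy error* is $\Delta=\lambda_V-\lambda$. Its error in a real symmetric observable $O$ is
$$\mathcal E(O)=u^\top Ou-c^\top Oc .$$
The complement of $V$ is always denoted by $J$.

Every method that diagonalizes a principal submatrix of $H$ returns such a pair.

### 2.2 Coordinate Descent with Compression

We use the version of CDFCI analyzed in [11]. It minimizes
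$$f(x)=\|H+xx^\top\|_F^2,\qquad \nabla f(x)=4(Hx+\|x\|^2x).$$
It keeps $x$ and an approximation $b$ of $Hx$ on a growing set of *stored* indices. Both vectors vanish elsewhere.

The initial vector is $x^{(0)}=\sqrt\mu\,u^{(0)}$, where $u^{(0)}$ is a unit vector with Rayleigh quotient $-\mu<0$. Initially $b=Hx^{(0)}$, and we store the support of $x^{(0)}$ together with its neighbors in the graph of $H$. One step is as follows.

1. Pick a stored index $i$ that maximizes $|b_i+\|x\|^2x_i|$, and minimize $f$ exactly over $x_i$.
2. Add the resulting change of $(Hx)_j$ to every stored $b_j$, and recompute $b_i=(Hx)_i$.
3. Store a new index $j$, with $b_j=H_{ji}x_i$, if and only if $|H_{ji}x_i|>\tau$.

Let $V$ consist of the initial support and all indices that are ever picked. An *output* is a pair $(V,x/\|x\|)$, where $x$ is an accumulation point of the iterates. Let $n_z$ bound the number of nonzero entries in each row of $H$ outside $V$. The next lemma is essentially contained in [11], and we include its short proof.

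**Lemma 2.2.** Every output is a restricted eigenpair with $\lambda_V\le-\mu$ and $\|r\|_\infty\le n_z\tau/\sqrt\mu$.

*Proof.* The iterates stay in a bounded sublevel set of $f$. Hence each step lowers $f$ by at least a fixed multiple of the square of the picked partial derivative, and these derivatives tend to zero. After finitely many steps, $b=Hx$ on $V$. The greedy rule then gives $\|b+\|x\|^2x\|_\infty\to0$.

Let $j\notin V$. While $j$ is not stored, each nonzero term $H_{ji}x_i$ has failed the test in step 3, so it has modulus at most $\tau$. Once $j$ is stored, $(Hx)_j-b_j$ is a sum of such terms and no longer changes. Thus $|(Hx)_j-b_j|\le n_z\tau$ throughout.

An accumulation point therefore satisfies $Hx=-\|x\|^2x$ on $V$ and $|(Hx)_j|\le n_z\tau$ off $V$. Finally,
$$\|H\|_F^2-\|x\|^4=f(x)\le f(x^{(0)})=\|H\|_F^2-\mu^2,$$
so $-\lambda_V=\|x\|^2\ge\mu$. ∎

## 3. Main Theoretical Results

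We first bound the error of an observable by the energy error, and then by the threshold. We then state the lower bounds and the result for a single Hamiltonian.

### 3.1 Bounds in Terms of the Energy Error

Let $I=[-1,1]$. The first assumption is in force in Sections 3.1–3.3. The second is used only where stated.

**Assumption 3.1.** The matrix $H(z)$ is holomorphic with $\|H(z)\|\le M$ on $\{z\in\mathbb C:\operatorname{dist}(z,I)<1\}$. For $s\in I$, it is real symmetric and has gap $g$.

**Assumption 3.2.** Let $c_1^*(s)\ge c_2^*(s)\ge\cdots$ be the sorted moduli of the entries of the ground state $c(s)$. One of the following holds for all $j$ and all $s\in I$:

- *algebraic decay:* $c_j^*(s)\le Qj^{-1/p}$, where $0<p<2$;
- *exponential decay:* $c_j^*(s)\le Qe^{-Pj}$, where $P>0$.

The ordering of the entries may depend on $s$. The decay hypothesis of [11], imposed uniformly in $s$, implies the second case.

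The notation $\lesssim$ hides constants that depend only on $M$, $g$ and the decay constants. They never depend on $n$ or $|V|$.

Define
$$W(s,\varepsilon)=\max\{|\mathcal E(H'(s))| : (V,u)\text{ is a restricted eigenpair of }H(s),\ \Delta\le\varepsilon\}.$$
By compactness, $W$ is upper semicontinuous in $s$ and hence measurable. The maximum is taken separately at each $s$, so the selected set may vary with $s$ in any way.

The analysis has three steps.

1. We reduce the error to the omitted part of $c'(s)$ (Lemma 3.3).
2. We replace $c$ by a trigonometric polynomial of logarithmic degree (Lemma 3.4).
3. We bound how often a function can be small while its derivative is large (Lemmas 3.5 and 3.6).

The first lemma is the usual dual-weighted residual representation [3] in this setting.

**Lemma 3.3.** Let $\|H\|\le M$, let $H$ have gap $g$, and put $w(O)=-(H-\lambda)^\dagger Oc$. For a restricted eigenpair with $\alpha=c^\top u$,
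$$\|c_J\|^2\le1-\alpha^2\le\Delta/g,\qquad \|r\|^2\le2M\Delta,\qquad \alpha\Delta=-r^\top c, \tag{3.1}$$
and
$$|\mathcal E(O)+2\alpha\,r^\top w(O)|\le4\|O\|\Delta/g . \tag{3.2}$$

**Lemma 3.4.** The ground state $c(s)$ can be chosen real analytic on $I$, with $\|c'\|+\|c''\|\lesssim1$. For $0<\sigma\le1/2$, there is an $\mathbb R^n$-valued trigonometric polynomial $q$ of degree at most $L$ such that
$$\|q(\theta)-c(\sin\theta)\|\le\sigma,\qquad \|q'(\theta)-c'(\sin\theta)\cos\theta\|\le\sigma\qquad(\theta\in\mathbb R).$$
The integer $L\ge1$ depends only on $M,g,\sigma$, and $L\lesssim\log(1/\sigma)$.

**Lemma 3.5.** For a real analytic function $v$ on $I$ and $\eta>0$,
$$\int_{\{|v|<\eta|v'|\}}v'^2\,ds\le\eta\Big(v'(-1)^2+v'(1)^2+2\int_I|v'v''|\,ds\Big).$$

**Lemma 3.6.** Let $T$ be a real trigonometric polynomial of degree at most $L$, and put $S=T'/L$. On the circle $\mathbb R/2\pi\mathbb Z$, for all $t,h>0$,
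$$\operatorname{mes}\{|S|\ge2t\}\le2\operatorname{mes}\{|T|\ge t\}, \tag{3.3}$$
$$\int_{\{|T|\le t,\ |S|\ge h\}}|S|\,d\theta\le4t\operatorname{mes}\{|T|\ge h/4\}. \tag{3.4}$$

Inequality (3.3) is a weak-type Bernstein inequality; see [2, 12] for earlier results of this kind. Inequality (3.4) charges the fast crossings of a coefficient to the set on which that coefficient is large. It can therefore be summed over all determinants.

**Theorem 3.7.** Under Assumption 3.1, for $0<\varepsilon\le1/2$,
$$\int_IW(s,\varepsilon)\,ds\lesssim
\begin{cases}
\varepsilon^{2/3}&\text{with no decay assumption},\\[2pt]
\varepsilon^{\frac{p+2}{2p+2}}\log(1/\varepsilon)&\text{under algebraic decay},\\[2pt]
\varepsilon\log^2(1/\varepsilon)&\text{under exponential decay}.
\end{cases} \tag{3.5}$$

By Markov's inequality, the same bounds divided by $\beta$ hold pointwise outside a set of measure $\beta$. This set depends on the family and on $\varepsilon$, but not on the selection.

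The theorem also covers several parameters. Suppose that $H_0+\sum_\nu s_\nu O_\nu$ has norm at most $M$ and gap $g$ on the cube $I^d$, and that any assumed decay holds there uniformly. By Fubini's theorem, (3.5) bounds the mean of each $|\mathcal E(O_\nu)|$ over the cube. When the parameters vary the one- and two-electron integrals, these are the errors of the symmetrized reduced density matrix entries, multiplied by the half-width of the variation.

### 3.2 Bounds in Terms of the Compression Threshold

Compression also controls each entry of the residual. Let $R(s,\rho)$ be the maximum of $|\mathcal E(H'(s))|$ over the restricted eigenpairs of $H(s)$ with $\Delta\le g/2$ and $\|r\|_\infty\le\rho$. By Lemma 2.2, these include every CDFCI output with $-\mu\le\lambda(s)+g/2$ and $n_z\tau/\sqrt\mu\le\rho$.

**Theorem 3.8.** Under Assumption 3.1, for $0<\rho\le1/2$,
$$\int_IR(s,\rho)\,ds\lesssim
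\begin{cases}
\rho^{2-p}\log(1/\rho)&\text{under algebraic decay with }1/2<p<2,\\[2pt]
\rho^2\log^{5/2}(1/\rho)&\text{under exponential decay}.
\end{cases}$$

The proof bounds the energy error by constant multiples of $\rho^{2-p}$ and $\rho^2\log(1/\rho)$, respectively. On average, the observable thus obeys the same power law as the energy.

### 3.3 Optimality

**Theorem 3.9.** Each of the following occurs for CDFCI started from a single determinant, on families that satisfy Assumption 3.1 with $M=2$ and $g=1/2$. In all cases, every output has $\Delta\le g/2$ and $\|r\|_\infty\le\tau$.

1. For a fixed $4\times4$ family and every small $\tau$, there is an $s$ with $\Delta\le4\tau^2$ and $|\mathcal E(H'(s))|\gtrsim\tau$.
2. Fix any case of (3.5), with any $p$ or $P$ and a suitable $Q$. For arbitrarily small $\varepsilon=4\tau^2$, there is a family in that class with $\Delta\le\varepsilon$ for all $s$. On a set of measure at least $1/91$, its error $|\mathcal E(H'(s))|$ is at least a constant times the right side of (3.5).
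3. Fix $0<p<2$. For arbitrarily small $\tau$, there is a family with algebraic decay for which $|\mathcal E(H'(s))|\gtrsim\tau^{2-p}\log(1/\tau)$ on a set of measure at least $1/91$.

Part 1 shows that the averaging cannot be dropped. Parts 2 and 3 show that Theorem 3.7 and the first bound of Theorem 3.8 are optimal. The second bound of Theorem 3.8 is optimal up to a factor $\log^{1/2}(1/\rho)$.

### 3.4 A Single Hamiltonian

A given Hamiltonian may be exceptional, so we now put the randomness into the algorithm. Let $\|H\|\le M$ and let $H$ have gap $g$. For real symmetric $O_1,\dots,O_d$ and $\xi\in\{\pm1\}^d$, put $O_\xi=\sum_\nu\xi_\nu O_\nu$. Fix a positive $\Lambda\ge\max_\xi\|O_\xi\|$, and set
$$H_\xi(s)=H+\frac{sg}{4\Lambda}O_\xi .$$
For integers $L$ and $m$, consider the following procedure.

1. Draw independent uniform sign vectors $\xi^1,\dots,\xi^m$. Put $\theta_l=(2l-1)\pi/(2L)$ for $1\le l\le2L$.
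2. For $H$ and for each $H_{\xi^i}(\sin\theta_l)$, compute any restricted eigenpair with energy error at most $\varepsilon$.
3. Let $V$ be the union of the $2Lm+1$ index sets. Let $u$ be a normalized ground state of the unperturbed submatrix $H_{VV}$.

**Theorem 3.10.** For $0<\varepsilon\le1/2$, there are $L,m\lesssim\log(1/\varepsilon)$, independent of $n$ and $d$, such that with probability at least $1-\varepsilon$,
$$\Big(\sum_{\nu=1}^d\mathcal E(O_\nu)^2\Big)^{1/2}\lesssim\Lambda\,\varepsilon\log(1/\varepsilon).$$

No decay is assumed. For a single run, the corresponding guarantee is $\Lambda\sqrt\varepsilon$. Random dual problems have been used to estimate errors [16]. Here random perturbations choose the space, and only the ground-state solver is called.

## 4. Technical Proofs

### 4.1 Lemma 3.3's proof

Write $u=\alpha c+e$ with $e\perp c$. Then
$$\Delta=e^\top(H-\lambda)e\ge g\|e\|^2=g(1-\alpha^2).$$
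Since $u_J=0$, we have $\|c_J\|^2\le\|c-\alpha u\|^2=1-\alpha^2$. Next,
$$(H-\lambda)e=r+\Delta u,\qquad r\perp u.$$
Hence $\|r\|^2\le\|(H-\lambda)e\|^2\le2M\Delta$. Taking the inner product with $c$ gives $r^\top c+\alpha\Delta=0$. This proves (3.1).

Put $\tilde O=O-c^\top Oc$ and $w=w(O)$. Then $\tilde Oc=-(H-\lambda)w$, so
$$\mathcal E(O)=2\alpha\,e^\top\tilde Oc+e^\top\tilde Oe=-2\alpha(r+\Delta u)^\top w+e^\top\tilde Oe .$$
The bounds $\|w\|\le\|O\|/g$ and $\|\tilde O\|\le2\|O\|$ give (3.2). ∎

### 4.2 Lemma 3.4's proof

The argument is standard [10], and we check that its constants do not involve $n$. By Cauchy's estimate, there is $\kappa=\kappa(M,g)>0$ such that $\|H(z)-H(s)\|\le g/4$ whenever $s\in I$ and $|z-s|<2\kappa$. On this disc, the Riesz projection $\Pi(z)$ for the contour $|\zeta-\lambda(s)|=g/2$ is holomorphic and has norm at most $2$. The projections on overlapping discs agree on a real segment, and hence on the whole overlap. Thus $\|\Pi'\|\le2/\kappa$ on the convex set $\{\operatorname{dist}(z,I)<\kappa\}$.

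A smooth real unit ground state satisfies $c'=\Pi'c$. This linear equation extends $c$ holomorphically to the same set. Gronwall's inequality, started from the nearest point of $I$, bounds $\|c(z)\|$ by $\exp(2)$. Cauchy's estimate then bounds $c'$ and $c''$ on $I$.

The function $c(\sin\theta)$ is bounded and holomorphic in a strip whose width depends only on $\kappa$. Its Fourier coefficients therefore decay geometrically in norm. A partial Fourier sum gives $q$. ∎

### 4.3 Lemma 3.5's proof

The function $F=v'\operatorname{sgn}(v)\min(|v|,\eta|v'|)$ is Lipschitz and satisfies $|F|\le\eta v'^2$. Where $|v|<\eta|v'|$, we have $F=vv'$, so $F'\ge v'^2-\eta|v'v''|$. Elsewhere $|F|=\eta v'^2$, so $F'\ge-2\eta|v'v''|$ almost everywhere. Integrating over $I$ proves the claim. ∎

### 4.4 Lemma 3.6's proof

We first show that
$$\int_{\{|T|<t\}}\max(|S|,t)\,d\theta\le2\pi t . \tag{4.1}$$
We compare $T$ with a cosine, as in the classical proofs of Bernstein's inequality, and average over the phase.

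On $G=\{|T|<t\}$, put $\psi=\arccos(T/t)\in(0,\pi)$. Then $|\psi'|\ge L|S|/t$. For all but at most one $\phi\in[0,2\pi)$, the polynomial $T(\theta)-t\cos(L\theta+\phi)$ is nonzero and has at most $2L$ zeros on the circle. Its zeros in $G$ are the solutions of
$$\psi(\theta)-L\theta\equiv\phi\quad\text{or}\quad-\psi(\theta)-L\theta\equiv\phi\pmod{2\pi},$$
and no $\theta$ solves both. Integrate the number of solutions over $\phi$. The change-of-variables formula with multiplicities gives
$$\int_G\big(|\psi'-L|+|\psi'+L|\big)\,d\theta\le4\pi L .$$
The integrand equals $2\max(|\psi'|,L)$, which proves (4.1).

Subtracting $t\operatorname{mes}G$ from (4.1) gives
$$\int_G(|S|-t)_+\,d\theta\le t\operatorname{mes}\{|T|\ge t\}.$$
So the part of $\{|S|\ge2t\}$ inside $G$ has measure at most $\operatorname{mes}\{|T|\ge t\}$. The part outside $G$ obeys the same bound, and (3.3) follows.

For (3.4), consider the components of $\{|S|>h/2\}$ on which $|S|$ reaches $h$, and let $m$ be their number. Since $S$ has a zero, each is an arc with $|S|=h/2$ at both ends. On each arc, the integral of $|S'|$ over the part where $|S|<h$ is at least $h$. Apply (4.1) to the polynomial $S$ at level $h$:
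$$\frac{mh}{L}+h\operatorname{mes}\{|S|\le h/2\}\le2\pi h .$$
Together with (3.3), this yields
$$m\le L\operatorname{mes}\{|S|>h/2\}\le2L\operatorname{mes}\{|T|\ge h/4\}.$$
The $m$ arcs cover $\{|S|\ge h\}$, and $T$ is monotone on each of them. Hence each arc contributes at most $2t/L$ to the integral in (3.4). ∎

### 4.5 Theorem 3.7's proof

Cauchy's estimate gives $\|H'(s)\|\le M$. Thus $W\le2M$, and we may assume that $\delta=\sqrt{\varepsilon/g}\le1/2$. Differentiating the eigenvalue equation gives $c'=w(H')$, so Lemma 3.3 yields
$$|\mathcal E(H')|\lesssim\Delta+|r^\top c'| . \tag{4.2}$$
The residual is supported in $J$. Every pair in the definition of $W$ therefore satisfies
$$|\mathcal E(H')|\lesssim\delta^2+\delta\|c'_J\|,\qquad\|c_J\|\le\delta . \tag{4.3}$$
We bound $\|c'_J\|$ by functions that do not depend on $J$.

*No decay assumption.* For $\eta>0$,
$$\|c'_J\|\le\frac\delta\eta+\Big(\sum_jc_j'^2\,\mathbf 1\{|c_j|<\eta|c_j'|\}\Big)^{1/2}.$$
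Sum Lemma 3.5 over $j$ and use $\sum_j|c_j'c_j''|\le\|c'\|\|c''\|\lesssim1$. The square of the last term then has integral $\lesssim\eta$. With $\eta=\delta^{2/3}$, the right side has integral $\lesssim\delta^{1/3}$. By (4.3), $\int_IW\,ds\lesssim\delta^{4/3}\lesssim\varepsilon^{2/3}$.

*Counting large coefficients.* For $a>0$, define
$$K(a)=\sup_{s\in I}\sum_j\min\big(1,c_j(s)^2/a^2\big).$$
Since $\|c\|=1$, we have $K(a)\ge\min(1,a^{-2})$. Comparison with an integral gives $K(a)\lesssim a^{-p}$ under algebraic decay. Under exponential decay it gives $K(a)\lesssim\log(1/a)$ for $a\le1/2$.

Take $q$ from Lemma 3.4 with accuracy $\sigma$, and put
$$S=q'/L,\qquad N(h)=\sum_j\operatorname{mes}\{|q_j|\ge h/4\}.$$
For $a\ge\sigma$ and every $\theta$,
$$\sum_j\min(1,q_j^2/a^2)\le2K(a)+2\sigma^2/a^2\le4K(a). \tag{4.4}$$
Summing a geometric series, we obtain
$$\sum_{h=a,\,a/2,\,a/4,\dots}h^2N(h)\le\frac43\int\sum_j\min(a^2,16q_j^2)\,d\theta\lesssim a^2K(a). \tag{4.5}$$
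In particular, $N(a)\lesssim K(a)$ for $a\ge\sigma$. Finally, put
$$X_{t,h}=\sum_j|S_j|\,\mathbf 1\{|q_j|\le t,\ |S_j|\ge h\}.$$
Summing (3.4) over $j$ gives
$$\int X_{t,h}\,d\theta\le4tN(h). \tag{4.6}$$

*The two decay classes.* Take $\sigma=\delta$, fix $a\ge\delta$, and put $\eta=\delta/a$. At $s=\sin\theta$, each admissible $J$ satisfies $\|q_J\|\le2\delta$. Every $j\in J$ belongs to at least one of the following classes:

- $|S_j|\le|q_j|/\eta$;
- $|S_j|\ge a$;
- $|q_j|/\eta<|S_j|<a$.

In the third class, $h\le|S_j|<2h$ for some $h\in\{a/2,a/4,\dots\}$, and then $|q_j|\le2\eta h$. Hence
$$\|S_J\|\le2a+X_{2\delta,a}+Y,\qquad Y^2=\sum_{h=a/2,\,a/4,\dots}2h\,X_{2\eta h,h}.$$
By (4.5) and (4.6),
$$\int X_{2\delta,a}\,d\theta\lesssim\delta K(a),\qquad\int Y^2\,d\theta\lesssim\eta a^2K(a)=a\,\delta K(a).$$
The second bound implies $\int Y\,d\theta\lesssim a+\delta K(a)$.

For $|\theta|\le\pi/2$, we have $ds=\cos\theta\,d\theta$ and $\|c'_J\|\cos\theta\le\delta+L\|S_J\|$. Thus (4.3) gives
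$$\int_IW(s,\varepsilon)\,ds\lesssim\delta\log(1/\delta)\,\big(a+\delta K(a)\big)\qquad\text{for every }a\ge\delta .$$
Choose $a=\delta^{1/(1+p)}$ under algebraic decay, and $a=\delta$ under exponential decay. ∎

### 4.6 Theorem 3.8's proof

We first bound the energy error. The splitting is familiar from oracle inequalities under an $\ell^\infty$ residual constraint [4]. At most $K(\rho)$ indices have $|c_j|>\rho$, and the remaining entries of $c$ have norm at most $\rho\sqrt{K(\rho)}$. Since $\Delta\le g/2$, we have $\alpha^2\ge1/2$. By (3.1),
$$\Delta/\sqrt2\le|r^\top c|\le\rho\sqrt{K(\rho)}\,\big(\|c_J\|+\|r\|\big)\lesssim\rho\sqrt{K(\rho)\Delta}.$$
Therefore $\Delta\lesssim\rho^2K(\rho)$.

Use the notation of Section 4.5 with $\sigma=\rho$. Put $\delta=C\rho\sqrt{K(\rho)}$, where $C=C(M,g)$ is so large that $\rho$, $\sqrt\Delta$, $\|r\|$ and $\|q_J\|$ are at most $\delta$ for every admissible pair. For $|\theta|\le\pi/2$, (4.2) gives
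$$|\mathcal E(H')|\cos\theta\lesssim\delta^2+L|r^\top S|\le\delta^2+L(\delta Z+\rho U), \tag{4.7}$$
where
$$Z^2=\sum_j\min(S_j^2,\rho^2),\qquad U=\max_{J:\,\|q_J\|\le\delta}\ \sum_{j\in J,\ |S_j|\ge\rho}|S_j| .$$
By (3.3), the layer-cake formula and (4.4),
$$\int Z^2\,d\theta\le2\int\sum_j\min(4q_j^2,\rho^2)\,d\theta\lesssim\delta^2 .$$
Integrating (4.7), we find
$$\int_IR(s,\rho)\,ds\lesssim\log(1/\rho)\Big(\delta^2+\rho\int U\,d\theta\Big). \tag{4.8}$$

Under exponential decay, use $U\le X_{\delta,\rho}$. Then (4.6) gives $\int U\,d\theta\lesssim\delta K(\rho)$. The bracket in (4.8) is $\lesssim\rho^2K(\rho)^{3/2}\lesssim\rho^2\log^{3/2}(1/\rho)$, as required.

Under algebraic decay, group the indices by $h\le|S_j|<2h$ for $h=\rho,2\rho,4\rho,\dots$. Put $t_h=(\delta^2h^{1+p})^{1/3}$. At most $\delta^2/t_h^2$ indices of $J$ have $|q_j|>t_h$, so
$$U\le\sum_h\big(X_{t_h,h}+2h\delta^2/t_h^2\big).$$
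Since $N(h)\lesssim h^{-p}$ and $\delta^2\lesssim\rho^{2-p}$, (4.6) yields
$$\int U\,d\theta\lesssim\delta^{2/3}\sum_hh^{(1-2p)/3}\lesssim\delta^{2/3}\rho^{(1-2p)/3}\lesssim\rho^{1-p}.$$
The series converges because $p>1/2$. Substituting into (4.8) finishes the proof. ∎

### 4.7 Theorem 3.10's proof

The set $V$ contains the set computed for $H$, so $\Delta\le\varepsilon$. Let $A$ be the $n\times d$ matrix with columns $w(O_\nu)$, and let $A_j$ be its $j$-th row. For a uniform sign vector $\xi$,
$$\|A\|_F^2=\mathbb E\|A\xi\|^2\le\Lambda^2/g^2 .$$

Each family $H_\xi$ satisfies Assumption 3.1 with constants $2M$ and $g/2$. Its ground state has derivative $gA\xi/(4\Lambda)$ at $s=0$. Take $L$ and $q$ from Lemma 3.4 for $H_{\xi^i}$, with $\sigma=\varepsilon$. By step 2 and (3.1), $\|q_J(\theta_l)\|\lesssim\sqrt\varepsilon$ for every $l$.

M. Riesz's interpolation formula [15] states that, for trigonometric polynomials of degree at most $L$,
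$$q'(0)=\sum_{l=1}^{2L}\gamma_l\,q(\theta_l),\qquad\gamma_l=\frac{(-1)^{l+1}}{4L\sin^2(\theta_l/2)},\qquad\sum_l|\gamma_l|=L .$$
Restricting it to $J$ gives
$$\sum_{j\in J}(A_j\xi^i)^2\lesssim\Lambda^2L^2\varepsilon\qquad(1\le i\le m). \tag{4.9}$$

The set $J$ depends on the samples, so we cannot take expectations in (4.9). We argue row by row instead. Since $\mathbb E(A_j\xi)^4\le3\|A_j\|^4$, the Paley–Zygmund inequality gives
$$\mathbb P\big\{(A_j\xi)^2\ge\|A_j\|^2/2\big\}\ge1/12 .$$
Call $j$ *detected* if this event occurs for at least $m/24$ of the samples. Take $m=\lceil576\log(1/\varepsilon)\rceil$. By Hoeffding's inequality [17], a fixed $j$ is undetected with probability at most $e^{-m/288}\le\varepsilon^2$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$\sum_{j\text{ undetected}}\|A_j\|^2\le\varepsilon\|A\|_F^2 .$$
A detected row satisfies $\|A_j\|^2\le\frac{48}m\sum_i(A_j\xi^i)^2$. On the above event, (4.9) therefore gives $\sum_{j\in J}\|A_j\|^2\lesssim\Lambda^2L^2\varepsilon$. As $r$ is supported in $J$ and $\|r\|\lesssim\sqrt\varepsilon$, we get $\|A^\top r\|\lesssim\Lambda L\varepsilon$.

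It remains to bound $y_\nu=\mathcal E(O_\nu)+2\alpha(A^\top r)_\nu$. Applying (3.2) to $O_\xi$ gives $|y^\top\xi|\le4\Lambda\varepsilon/g$ for every sign vector $\xi$. Hence $\|y\|\le\|y\|_1\le4\Lambda\varepsilon/g$, which completes the proof. ∎

## 5. Explicit Test Matrices

This section proves Theorem 3.9. The output of CDFCI on the matrices below can be estimated by hand, and no numerical computation is used.

### 5.1 Construction and Behavior of the Algorithm

Take integers $k\ge2$ and $m,\omega\ge1$, and numbers $a,\tau>0$, with
$$a\sqrt{km}\,e^{\omega}\le\frac1{10},\qquad\tau\le\frac a{13k}. \tag{5.1}$$
Let $v(s)\in\mathbb R^{km}$ consist of $k$ groups of $m$ equal entries. The entries of group $j$ are $a\sin(\omega s+\pi j/k)$. Put
$$H(s)=\begin{pmatrix}-1&1/10&0\\1/10&0&v(s)^\top\\0&v(s)&0\end{pmatrix}.$$
We label the first two indices $0$ and $1$, and call the others *leaves*.

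By (5.1), $\|v(z)\|\le1/10$ for $|\operatorname{Im}z|<1$. For real $s$, the off-diagonal part of $H(s)$ has norm at most $1/7$. Thus Assumption 3.1 holds with $M=2$ and $g=1/2$. Moreover, $\|v(s)\|^2=kma^2/2$ is constant.

Let $V\supset\{0,1\}$, and let $u$ be the ground state of $H_{VV}$. Comparison with the leading $2\times2$ block gives $-8/7\le\lambda_V\le-1.009$. All other eigenvalues of $H_{VV}$ are at least $-1/7$. The eigenvalue equation gives
$$u_1=10(\lambda_V+1)u_0,\qquad u_l=v_lu_1/\lambda_V\quad\text{for leaves }l\in V.$$
Normalization then implies $|u_1|\ge1/12$. Since $\sum_lv_lv_l'=0$,
$$u^\top H'u=-\frac{2u_1^2}{\lambda_V}\sum_{l\in J}v_lv_l' . \tag{5.2}$$
The case $J=\emptyset$ shows that $c^\top H'c=0$, so (5.2) equals $\mathcal E(H')$. It also shows that $|c_l|\le a$ on every leaf.

Now run CDFCI from $x^{(0)}=e_0$, so that $\mu=1$. The first step picks index $1$. By Lemma 2.2, every output is the ground state of some $H_{VV}$ as above, and $\Delta\le1/7<g/2$. A leaf row has at most one nonzero entry, so $\|r\|_\infty\le\tau$.

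*The energy error.* An omitted leaf has $|v_lu_1|=|r_l|\le\tau$, and hence $|v_l|\le12\tau<a/k$. The phases are spaced by $\pi/k$ modulo $\pi$. So in all groups but at most one, the entries have modulus at least $a\sin(\pi/2k)\ge a/k$. The omitted leaves therefore lie in a single group, and $\|r\|^2\le m\tau^2$. By (3.1),
$$\Delta\le\frac{\|r\|^2}{g\alpha^2}\le4m\tau^2\qquad\text{for all }s\in I. \tag{5.3}$$

*The error of the observable.* Every iterate satisfies $2x^\top Hx+\|x\|^4\le-1$, so $\|x\|^2\le16/7$ and $|x_1|\le2$. Thus a group whose entries have modulus at most $\tau/2$ is never stored.

Let $B\subset\mathbb R$ be the set of $s$ at which some group has entries of modulus between $\tau/4$ and $\tau/2$. For $s\in B\cap I$, exactly that group is omitted, and its entries have derivative of modulus at least $a\omega/2$. The set $B$ has period $\pi/(k\omega)\le2$ and density at least $k\tau/(2\pi a)$. The interval $I$ contains whole periods of total length at least $1$. With (5.2), we conclude that
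$$|\mathcal E(H'(s))|\ge\frac{ma\omega\tau}{700}\quad\text{on }B\cap I,\qquad\operatorname{mes}(B\cap I)\ge\frac{k\tau}{7a}. \tag{5.4}$$

### 5.2 Theorem 3.9's proof

For part 1, take $k=2$, $m=\omega=1$ and $a=1/40$ in (5.3) and (5.4).

In the remaining cases, take $\tau=a/(13k)$. Then $\operatorname{mes}(B\cap I)\ge1/91$, and $|\mathcal E|\gtrsim mk\omega\tau^2$ on this set. Put
$$\omega_p=\big\lfloor(1/p-1/2)\log(km)\big\rfloor-3,$$
and choose the parameters as follows. Condition (5.1) holds once the growing parameter is large.

| Case | Sizes | $a$ | $\omega$ | Order of $\tau$ | Order of $mk\omega\tau^2$ |
|---|---|---|---|---|---|
| Part 2, no decay | $m=1$, $k\to\infty$ | $1/(30\sqrt k)$ | $1$ | $k^{-3/2}$ | $\tau^{4/3}$ |
| Part 2, algebraic | $m=1$, $k\to\infty$ | $k^{-1/p}$ | $\omega_p$ | $k^{-1-1/p}$ | $\tau^{\frac{p+2}{p+1}}\log\frac1\tau$ |
| Part 2, exponential | $m=1$, $k\to\infty$ | $e^{-(P+2)k}$ | $k$ | $e^{-(P+2)k}/k$ | $\tau^2\log^2\frac1\tau$ |
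| Part 3 | $k=2$, $m\to\infty$ | $(2m)^{-1/p}$ | $\omega_p$ | $m^{-1/p}$ | $\tau^{2-p}\log\frac1\tau$ |

The ground state has $km+2$ entries, and all but two of them have modulus at most $a$. Hence the second and fourth rows have algebraic decay with $Q=2^{1/p}$. The third row has exponential decay with $Q=e^{2P}$.

In the first three rows, (5.3) gives $\Delta\le\varepsilon=4\tau^2$, and the last column has the order of the right side of (3.5). The fourth row proves part 3. ∎

## 6. Conclusion

In a bounded, uniformly gapped analytic family, the square-root loss for the observable $H'(s)$ is confined to a small set of parameters. The optimal averaged bound is $\varepsilon^{2/3}$ without decay and $\varepsilon\log^2(1/\varepsilon)$ under exponential decay. In the latter case, the quadratic law of [11] for the energy extends to $H'(s)$ on average, up to logarithms. For a single gapped Hamiltonian, $O(\log^2(1/\varepsilon))$ randomly perturbed runs remove the need for averaging.

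Some questions remain open. Under exponential decay, we have only placed the optimal power of $\log(1/\tau)$ for CDFCI between $2$ and $5/2$. Our constants depend on the norm bound $M$, which grows with the orbital basis. Finally, the test matrices have one dense row and are not molecular Hamiltonians, so additional structure may allow better rates.
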